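# Design-Optimal and Noise-Adaptive Online Multi-task Regression for Ensemble Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**—An online learner that combines ensemble forecasts must keep predicting while its earlier predictions await verification. The loss bound proved for the ORION framework in this setting has an error term that does not vanish with the number of rounds. We show that the best possible regret is governed by a semidefinite program on the posterior covariances of the pending forecasts. A new algorithm, RIGEL, attains the resulting bound without advance knowledge of the features, delays or horizon. For convex Lipschitz losses it is optimal within a universal constant on every feature sequence, under every verification schedule and at every noise level, even against learners that know all three. For the quantile loss, and for the ϵ-insensitive loss with ϵ at most half the noise level, it is optimal within the square root of a logarithm. A variant adapts to an unknown noise level at a polylogarithmic cost. In the ORION setting, the average regret against a comparator with root mean square error $\varsigma$ is $O(\varsigma\sqrt{\log N/N}+\sqrt{\log N}/N)$ after $N$ rounds.

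**Index Terms**—Online learning, multi-task learning, delayed feedback, minimax regret.

## 1 Introduction

An ensemble forecasting system issues predictions for $T$ lead times in each of $N$ rounds, and a prediction with lead time $t$ can be checked only $t$ rounds later. Xu, Tan, Zhou and Luo [1] modeled the weighting of the ensemble members as online multi-task regression with partially observed data. Their Theorem 1 bounds the average loss of linearly transformed ORION iterates by that of a transformed comparator $\mathbf u$, plus

$$\frac1{2C}\Big[\frac{\|\mathbf u\|^2}{N}+\|\mathbf u\|\Psi+C^2\rho^2\Big].$$

Here $C,\Psi,\rho$ are assumed bounds on quantities that arise during the run. Two of the three terms persist as $N\to\infty$, and the cost of waiting for observations does not appear.

General results on delayed feedback give vanishing average regret, but they do not determine the difficulty of a given forecasting problem. Waiting is costly only when the pending forecasts are uncertain in the same directions. This depends jointly on the features, the task relationships, the schedule, and how much the verified targets have already revealed.

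We capture these effects in one number $\Theta_\kappa$, where $\kappa$ is an inverse noise level. There are three results.

- RIGEL has regret at most $(B+E^\kappa(\mathbf u)/B)\sqrt{\Theta_\kappa}$ against every $\mathbf u$, where $B$ is a parameter and $E^\kappa$ is the ridge regression objective. No boundedness assumption is needed (Theorem 1).
- On each individual sequence of features and delays, and for each $\kappa$, no learner improves this by more than a constant factor. A nearly matching lower bound holds for the two losses used in [1] (Theorem 2).
- One algorithm attains the bound simultaneously for a wide range of $\kappa$, up to logarithmic factors (Theorem 3).

Sections 2 and 3 cover earlier work and the model. Section 4 develops and analyzes RIGEL, and Section 5 removes the need to know the noise level. Section 6 compares the guarantees with existing ones, and Section 7 concludes.

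## 2 Related Work

### 2.1 Online Multi-task Learning and Regression

ORION builds on passive-aggressive learning [2]. Encoding task relationships in a quadratic regularizer is standard [3], [4]. Without delays, second-order methods give bounds that depend on the geometry of the data [5], [6]. The negative quadratic term in our objective resembles the indefinite forms of $H^\infty$ estimation [7]. In our objective, each such term has its own weight and disappears when its target arrives.

### 2.2 Online Learning with Delayed Feedback

Weinberger and Ordentlich [8] treated constant delays. For $m$ predictions with delays $d_i$, Quanrud and Khashabi [9] obtained regret $O(\sqrt{m+\sum_i d_i})$. Ryabchenko, Attias and Roy [10] used the skipping technique of [11] to improve the delay term to $\min_Q\{|Q|+(\sum_{i\notin Q}d_i)^{1/2}\}$. Other bounds involve inner products of simultaneously outstanding gradients [12], or hint errors in subseasonal forecasting [13]. Qiu, Esposito and Zhang [14] obtained fast rates for curved losses, a class that excludes the losses of [1].

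The closest work is by Gatmiry and Schneider [15]. For prediction with two experts, they determined the minimax regret of every known delay schedule up to a constant. Their problem has neither features nor a noise level, and their learner knows the schedule. Our lower bound borrows their idea of attaching random variables to sets of mutually unobserved rounds, with weights taken from a dual program.

We also use the primal-dual approach to online covering [16], [17], reward doubling [18], and the combination of learners by adding their predictions [19].

## 3 Problem Formulation

Number the forecasts $1,\dots,m$ in order of issue. Forecast $i$ has a nonzero feature vector $\phi_i\in\mathbb R^D$, a target $y_i\in\mathbb R$, and a convex 1-Lipschitz loss $\ell_i:\mathbb R\to\mathbb R$. Before choosing $\hat y_c$, the learner sees $\phi_c$ and knows $(y_i,\ell_i)$ for every $i$ in a *verified set* $O_c\subseteq\{1,\dots,c-1\}$. These sets satisfy $O_1\subseteq O_2\subseteq\cdots$.

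The *pending set* is $P_c=\{1,\dots,c\}\setminus O_c$, and the sequence $(\phi_c,O_c)_{c\le m}$ is the *design*. The regret against $\mathbf u\in\mathbb R^D$ is

$$\mathrm{Reg}(\mathbf u)=\sum_{i=1}^m\big[\ell_i(\hat y_i)-\ell_i(\mathbf u^\top\phi_i)\big].$$

The losses of main interest are

$$\ell_i(z)=\max\{\alpha_+(y_i-z-\epsilon),\ \alpha_-(z-y_i-\epsilon),\ 0\},\qquad \alpha_\pm\in(0,1],\ \epsilon\ge0. \tag{1}$$

The ϵ-insensitive loss has $\alpha_\pm=1$. The quantile loss has $\alpha_+=\tau$, $\alpha_-=1-\tau$ and $\epsilon=0$. We write $\nu=\min(\alpha_+,\alpha_-)$.

For $\kappa\ge0$, define

$$E^\kappa(\mathbf u)=\|\mathbf u\|^2+\kappa\sum_{i=1}^m(y_i-\mathbf u^\top\phi_i)^2,$$

and let $E_c^\kappa$ be the same expression with the sum restricted to $O_c$. The condition $E^\kappa(\mathbf u)\le B^2$ allows norm up to $B$ and root mean square error up to $B/\sqrt{\kappa m}$, which we call the noise level. Thus $\kappa=0$ leaves the targets unrestricted, while large $\kappa$ approaches the noiseless case. We omit $\kappa$ from the notation when it is fixed.

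Let

$$\mathbf A_c=\mathbf I+\kappa\sum_{i\in O_c}\phi_i\phi_i^\top,\qquad \mathbf S_c=\big[\phi_i^\top\mathbf A_c^{-1}\phi_j\big]_{i,j\in P_c}.$$

In a Gaussian linear model, $\mathbf S_c$ would be the posterior covariance of the pending predictions. We make no stochastic assumption. The complexity of the design is

$$\Theta_\kappa=\min\Big\{\sum_{i=1}^m\delta_i:\ \mathrm{diag}(\delta_i)_{i\in P_c}\succeq\mathbf S_c\ \text{ for all }c\Big\}. \tag{2}$$

Feasible points have positive coordinates, so the minimum is attained and positive. It is nonincreasing in $\kappa$.

**Example 1 (the ORION setting).** In [1], task $t$ in round $n$ has predictors $\mathbf x_t^{(n)}\in\mathbb R^d$ and weights $\mathbf w_0+\mathbf v_t$. Its target arrives at the start of round $n+t$. Put $\mathbf z=[\mathbf w_0;\mathbf v_1;\dots;\mathbf v_T]$ and write the prediction as $\mathbf z^\top\tilde{\mathbf x}_t^{(n)}$. The sum $\Omega=\mathbf R+\mathbf Q$ of the two regularization matrices of [1] satisfies

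$$\mathbf z^\top\Omega\mathbf z=\lambda\|\mathbf w_0\|^2+(\mu+\beta)\sum_t\|\mathbf v_t\|^2+\sum_{t\ge2}\|\mathbf v_t-\mathbf v_{t-1}\|^2.$$

Take $m=NT$, $\mathbf u=\Omega^{1/2}\mathbf z$ and $\phi_{(n,t)}=\Omega^{-1/2}\tilde{\mathbf x}_t^{(n)}$. With $\mathbf L$ the Laplacian of the task graph,

$$\phi_{(n,t)}^\top\phi_{(n',t')}=K_{tt'}\,\mathbf x_t^{(n)\top}\mathbf x_{t'}^{(n')},\qquad \mathbf K=\lambda^{-1}\mathbf 1\mathbf 1^\top+(\mathbf L+(\mu+\beta)\mathbf I)^{-1}.$$

## 4 RegressIon aGainst pEnding Labels (RIGEL)

### 4.1 RIGEL for Lipschitz Loss Functions

Let $g_i\in[-1,1]$ be a subgradient of $\ell_i$ at $\hat y_i$. RIGEL predicts $\hat y_c=\mathbf u_c^\top\phi_c$, where $\mathbf u_c$ minimizes

$$J_c(\mathbf u)=\frac{E_c(\mathbf u)}{2\eta_c}+\sum_{i\in O_c}\Big[g_i(\mathbf u^\top\phi_i-\hat y_i)+\frac{\Delta_i^cg_i^2}2\Big]-\sum_{i\in P_c\setminus\{c\}}\frac{(\mathbf u^\top\phi_i-\hat y_i)^2}{2\Delta_i^c}.$$

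Each pending forecast contributes a lower bound on the term that it will contribute once verified, because

$$gx+\tfrac12\Delta g^2\ \ge\ -\frac{x^2}{2\Delta}\qquad(g,x\in\mathbb R,\ \Delta>0). \tag{3}$$

We call the parameters *admissible* if $\eta_c>0$ is nonincreasing in $c$, each $\Delta_i^c$ is nondecreasing in $c$, and $\mathrm{diag}(\Delta_i^c)_{i\in P_c}\succeq\eta_c\mathbf S_c$ for all $c$.

### 4.2 Optimization

Program (2) depends on the future, so we approximate it online. Start from $\delta^0=\mathbf 0$. At step $c$, keep the coordinates outside $P_c$ unchanged, and let $(\delta_i^c)_{i\in P_c}$ solve

$$\min\ \sum_{i\in P_c}\Big(\delta_i+\frac{(\delta_i^{c-1})^2}{\delta_i}\Big)\quad\text{s.t.}\quad\mathrm{diag}(\delta_i)_{i\in P_c}\succeq\mathbf S_c. \tag{4}$$

The feasible set is closed and lies in the open positive orthant. The objective is convex and coercive on it, so a solution exists. Given $B>0$, set

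$$s_c=\sum_i\delta_i^c,\qquad \eta_c=\frac B{\sqrt{2s_c}},\qquad \Delta_i^c=\sum_{k\le c}\eta_k(\delta_i^k-\delta_i^{k-1}). \tag{5}$$

The condition $\nabla J_c=0$ is the linear system

$$\Big(\mathbf A_c-\eta_c\sum_{i\in P_c\setminus\{c\}}\frac{\phi_i\phi_i^\top}{\Delta_i^c}\Big)\mathbf u=\sum_{i\in O_c}(\kappa y_i-\eta_cg_i)\phi_i-\eta_c\sum_{i\in P_c\setminus\{c\}}\frac{\hat y_i\phi_i}{\Delta_i^c}. \tag{6}$$

### 4.3 Algorithm

**Algorithm 1 (RIGEL).** The inputs are $B>0$ and $\kappa\ge0$. For $c=1,2,\dots$:

1. Receive $\phi_c$ and the newly verified targets and losses. Compute their subgradients $g_i$.
2. Solve (4) and update the parameters by (5).
3. Take any solution $\mathbf u_c$ of (6) and predict $\hat y_c=\mathbf u_c^\top\phi_c$.

#### 4.3.1 Time complexity

Each step solves one semidefinite program of size $O(|P_c|)$ and one linear system of order $D$. The analysis assumes exact solutions. Verified forecasts enter only through running sums, so no backtracking is needed. In Example 1 we have $|P_c|\le T(T+1)/2$ and $D=(T+1)d$, so these problem sizes do not grow with $N$.

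### 4.4 Theoretical Analysis of RIGEL

**Lemma 1.** *For admissible parameters and arbitrary real numbers $y_i,g_i$, every $J_c$ is convex and has a minimizer. For all $c$ and $\mathbf u$,*

$$\sum_{i\le c}g_i(\hat y_i-\mathbf u^\top\phi_i)\le\frac{E_c(\mathbf u)}{2\eta_c}+\frac12\sum_{i\le c}\Delta_i^cg_i^2.$$

*Proof.* Let $\mathbf Z$ have columns $\sqrt{\eta_c/\Delta_i^c}\,\mathbf A_c^{-1/2}\phi_i$ for $i\in P_c$. Admissibility gives $\mathbf Z^\top\mathbf Z\preceq\mathbf I$. Hence $\mathbf Z\mathbf Z^\top\preceq\mathbf I$, that is,

$$\mathbf A_c/\eta_c-\sum_{i\in P_c}\phi_i\phi_i^\top/\Delta_i^c\succeq0.$$

Therefore both $J_c$ and $J_c^+(\mathbf u)=J_c(\mathbf u)-(\mathbf u^\top\phi_c-\hat y_c)^2/(2\Delta_c^c)$ are convex quadratics.

We show by induction that both are nonnegative. Clearly $J_1\ge0$. If $J_c\ge0$, then $J_c$ has a minimizer $\mathbf u_c$, since it is a quadratic that is bounded below. The extra term in $J_c^+$ vanishes at $\mathbf u_c$, and so does its gradient. By convexity $\mathbf u_c$ also minimizes $J_c^+$, and so $J_c^+\ge0$.

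Now compare $J_{c+1}$ with $J_c^+$ term by term. We have $E_{c+1}/\eta_{c+1}\ge E_c/\eta_c$. Increasing a weight $\Delta_i$ decreases no term. By (3), neither does moving a forecast from pending to verified. Thus $J_{c+1}\ge J_c^+\ge0$.

Applying (3) to every pending term of $J_c^+(\mathbf u)\ge0$ gives the stated inequality. □

**Lemma 2.** *The solutions of (4) satisfy $\delta_i^c\ge\delta_i^{c-1}$ for all $i,c$, and $s_m\le2\Theta_\kappa$.*

*Proof.* Let $\mathbf D_c=\mathrm{diag}(\delta_i^c)_{i\in P_c}$. Program (4) is strictly feasible, so the KKT conditions give a matrix $\mathbf Y_c\succeq0$ with

$$(\mathbf Y_c)_{ii}=1-(\delta_i^{c-1}/\delta_i^c)^2,\qquad \mathbf S_c\mathbf Y_c=\mathbf D_c\mathbf Y_c.$$

Monotonicity follows from $(\mathbf Y_c)_{ii}\ge0$.

Put $\mathbf G_c=\mathrm{diag}(\delta_i^c/\delta_i^m)_{i\in P_c}$ and $\mathbf X_c=\mathbf G_c\mathbf Y_c\mathbf G_c\succeq0$. For fixed $i$, sums over the steps $c$ with $i\in P_c$ telescope:

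$$\sum_c(\delta_i^c)^2(\mathbf Y_c)_{ii}=(\delta_i^m)^2,\qquad \sum_c\delta_i^c(\mathbf Y_c)_{ii}\le2\sum_c(\delta_i^c-\delta_i^{c-1})=2\delta_i^m. \tag{7}$$

In particular $\sum_c(\mathbf X_c)_{ii}=1$. Pairing the $c$-th constraint of (2) with $\mathbf X_c$ and summing gives $\Theta_\kappa\ge\sum_c\mathrm{Tr}(\mathbf S_c\mathbf X_c)$.

Next, expand $\mathrm{Tr}[\mathbf S_c(\mathbf G_c-\frac12\mathbf I)\mathbf Y_c(\mathbf G_c-\frac12\mathbf I)]\ge0$ and use $\mathbf S_c\mathbf Y_c=\mathbf D_c\mathbf Y_c$. This yields

$$\mathrm{Tr}(\mathbf S_c\mathbf X_c)\ge\sum_{i\in P_c}\Big(\frac{\delta_i^c}{\delta_i^m}-\frac14\Big)\delta_i^c(\mathbf Y_c)_{ii}.$$

By (7), the sum of the right side over $c$ is at least $\sum_i(\delta_i^m-\delta_i^m/2)=s_m/2$. □

**Theorem 1.** *For every design, all targets, all convex 1-Lipschitz losses and every $\mathbf u\in\mathbb R^D$, RIGEL satisfies*

$$\mathrm{Reg}(\mathbf u)\le\Big(B+\frac{E^\kappa(\mathbf u)}B\Big)\sqrt{\Theta_\kappa}.$$

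*In particular, $\mathrm{Reg}(\mathbf u)\le2B\sqrt{\Theta_\kappa}$ whenever $E^\kappa(\mathbf u)\le B^2$.*

*Proof.* By Lemma 2, $\eta_c$ is nonincreasing, $\Delta_i^c$ is nondecreasing, and $\Delta_i^c\ge\eta_c\delta_i^c$. The parameters are therefore admissible. Also,

$$\sum_i\Delta_i^m=\frac B{\sqrt2}\sum_c\frac{s_c-s_{c-1}}{\sqrt{s_c}}\le B\sqrt{2s_m}.$$

Convexity of the losses and Lemma 1 give $\mathrm{Reg}(\mathbf u)\le(B+E(\mathbf u)/B)\sqrt{s_m/2}$. Lemma 2 completes the proof. □

For the lower bound, the comparator follows a random walk determined by the dual of (2). Each target is centered on the position of the walk at the time of its verification.

**Lemma 3.** *Fix a design, $\kappa\ge0$ and $\alpha_\pm\in(0,1]$. There are finitely valued random variables $\bar{\mathbf u}\in\mathbb R^D$, $\bar y_i\in\mathbb R$ and $\sigma_i\in\{\alpha_+,-\alpha_-\}$ such that, with $e_i=\bar{\mathbf u}^\top\phi_i-\bar y_i$:*

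1. *$\sigma_i$ has mean zero and is independent of $(\bar y_j,\sigma_j)_{j\in O_i}$.*
2. *Always $\|\bar{\mathbf u}\|^2+\kappa\sum_ie_i^2\le9\Theta$ and $|e_i|\le6\|\phi_i\|\sqrt\Theta$.*
3. *There are numbers $\omega_i\ge0$ with $\kappa\sum_i\omega_i^2\le\Theta$ and $\Pr(|e_i|>x\omega_i)\le2\exp(-x^2/2)$ for all $x>0$.*
4. *$\mathbb E\sum_i\sigma_i\bar{\mathbf u}^\top\phi_i\ge\nu\Theta/6$.*

*Proof.* Let $\delta^*$ solve (2). By strict feasibility there are multipliers $\mathbf Y_c^*\succeq0$ with

$$\sum_{c:\,i\in P_c}(\mathbf Y_c^*)_{ii}=1,\qquad \mathbf S_c\mathbf Y_c^*=\mathrm{diag}(\delta_i^*)_{i\in P_c}\mathbf Y_c^*.$$

Write each $\mathbf Y_c^*$ as a sum of matrices $\mathbf a\mathbf a^\top$ with $\mathbf a$ in its range. List all these vectors as $\mathbf a_1,\mathbf a_2,\dots$, in nondecreasing order of their steps $c(r)$, and extend $\mathbf a_r$ by zero outside $P_{c(r)}$. Then $\sum_ra_{ri}^2=1$ for every $i$. Define

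$$\mathbf h_r=\mathbf A_{c(r)}^{-1}\sum_ia_{ri}\phi_i,\qquad \mathbf b_r=\Big(\mathbf h_r,\ \big(\sqrt\kappa\,1[j\in O_{c(r)}]\,\phi_j^\top\mathbf h_r\big)_{j\le m}\Big).$$

Complementary slackness gives

$$\phi_i^\top\mathbf h_r=\delta_i^*a_{ri}\qquad(i\in P_{c(r)}). \tag{8}$$

Hence $\|\mathbf b_r\|^2=\mathbf h_r^\top\mathbf A_{c(r)}\mathbf h_r=\sum_i\delta_i^*a_{ri}^2$, and so $\sum_r\|\mathbf b_r\|^2=\Theta$.

Let $\xi_r$ be independent uniform signs. Let $I_r$ indicate the event that $\|\sum_{q\le k}\xi_q\mathbf b_q\|\le2\sqrt\Theta$ for all $k<r$. Doob's maximal inequality gives $\Pr(I_r=0)\le1/4$. Set

$$\bar{\mathbf u}=\sum_rI_r\xi_r\mathbf h_r,\qquad \bar y_j=\sum_{r:\,j\notin O_{c(r)}}I_r\xi_r\,\phi_j^\top\mathbf h_r,\qquad \zeta_i=\sum_ra_{ri}\xi_r.$$

Let $\psi(x)$ be $x/3$ clipped to $[-1,1]$. Using independent auxiliary randomness for each $i$, draw $\sigma_i\in\{\alpha_+,-\alpha_-\}$ with conditional mean $\nu\psi(\zeta_i)$ given the signs.

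*Property 1.* The variable $\zeta_i$ is symmetric and $\psi$ is odd, so $\mathbb E\sigma_i=0$. Moreover, $\zeta_i$ involves only signs with $c(r)\ge i$. If $j\in O_i$, then $j\notin O_{c(r)}$ forces $c(r)<i$. Thus $\bar y_j$ and $\zeta_j$ involve only signs with $c(r)<i$.

*Property 2.* Each $\|\mathbf b_r\|$ is at most $\sqrt\Theta$, so every partial sum of $\sum_rI_r\xi_r\mathbf b_r$ has norm at most $3\sqrt\Theta$. The full sum is $(\bar{\mathbf u},(\sqrt\kappa e_j)_j)$, which gives the first bound. For the second, $e_j$ is the inner product of $\phi_j$ with a difference of two partial sums of $\sum_rI_r\xi_r\mathbf h_r$.

*Property 3.* Apply Azuma's inequality with $\omega_j^2=\sum_{r:\,j\in O_{c(r)}}(\phi_j^\top\mathbf h_r)^2$. These numbers satisfy $\kappa\sum_j\omega_j^2\le\sum_r\|\mathbf b_r\|^2$.

*Property 4.* The expectation equals $\nu\sum_{i,r}\phi_i^\top\mathbf h_r\,\mathbb E[I_r\xi_r\psi(\zeta_i)]$. Fix $i,r$, and write $a=a_{ri}$ and $\zeta'=\zeta_i-a\xi_r$. The sign $\xi_r$ is independent of $(I_r,\zeta')$, so the summand vanishes if $a=0$. Otherwise, by (8), it equals

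$$\delta_i^*\,\mathbb E\Big[I_r\,\frac a2\big(\psi(\zeta'+a)-\psi(\zeta'-a)\big)\Big].$$

The integrand is nonnegative. Since $|a|\le1$, it equals $a^2/3$ when $I_r=1$ and $|\zeta'|\le2$. Chebyshev's inequality gives $\Pr(|\zeta'|>2)\le1/4$, so this event has probability at least $1/2$. Summing $\delta_i^*a_{ri}^2/6$ over $i$ and $r$ gives $\Theta/6$. □

**Theorem 2.** *Fix any design, $\kappa\ge0$ and $B>0$, and any deterministic learner, which may know all of them in advance.*

*(a) There are targets, convex 1-Lipschitz losses and a vector $\mathbf u$ with $E^\kappa(\mathbf u)\le B^2$ such that $\mathrm{Reg}(\mathbf u)\ge B\sqrt{\Theta_\kappa}/18$.*

*(b) Suppose that the losses are given by (1) and that $\epsilon\sqrt{\kappa m}\le B/2$. There are targets and a vector $\mathbf u$ with $E^\kappa(\mathbf u)\le B^2$ such that*

$$\mathrm{Reg}(\mathbf u)\ge\frac{\nu B\sqrt{\Theta_\kappa}}{108\,\Lambda}.$$

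*Here $\Lambda=1$ if $\kappa\sum_i\|\phi_i\|^2\le1$. Otherwise*

$$\Lambda^2=\log\Big(3+\frac m{\nu^2\kappa\Theta_\kappa}\Big)\le\log\Big(3+\frac{2m}{\nu^2}\Big).$$

*Proof.* In each case we construct a random instance that always satisfies $E(\mathbf u)\le B^2$ and has the required expected regret. Some realization then proves the claim.

(a) Apply Lemma 3 with $\alpha_\pm=1$. Let $\theta=B/(3\sqrt\Theta)$, $\mathbf u=\theta\bar{\mathbf u}$, $y_i=\theta\bar y_i$ and $\ell_i(z)=-\sigma_iz$. Property 2 gives $E(\mathbf u)\le B^2$. Property 1 gives $\mathbb E\sigma_i\hat y_i=0$. By Property 4, $\mathbb E\,\mathrm{Reg}(\mathbf u)\ge\theta\Theta/6$.

(b) For numbers $\theta>0$ and $\rho_i\ge0$ chosen below, take

$$\mathbf u=\theta\bar{\mathbf u},\qquad y_i=\theta\bar y_i+\mathrm{sign}(\sigma_i)(\epsilon+\theta\rho_i).$$

The function $z\mapsto\sigma_i(y_i-z)-|\sigma_i|\epsilon$ lies below $\ell_i$. The difference between them is 2-Lipschitz and vanishes when $\mathrm{sign}(\sigma_i)(y_i-z)\ge\epsilon$. At $z=\mathbf u^\top\phi_i$, it is therefore at most $2\theta(|e_i|-\rho_i)_+$. Properties 1 and 4 give

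$$\mathbb E\,\mathrm{Reg}(\mathbf u)\ge\theta\Big[\frac{\nu\Theta}6-2\sum_i\mathbb E(|e_i|-\rho_i)_+\Big]. \tag{9}$$

Property 2 and the triangle inequality give

$$\sqrt{E(\mathbf u)}\le3\theta\sqrt\Theta+\theta\Big(\kappa\sum_i\rho_i^2\Big)^{1/2}+\frac B2. \tag{10}$$

If $\kappa\sum_i\|\phi_i\|^2\le1$, choose $\rho_i=6\|\phi_i\|\sqrt\Theta$ and $\theta=B/(18\sqrt\Theta)$. Then (10) is at most $B$ and the sum in (9) vanishes, which proves this case.

Otherwise choose $\rho_i=3\Lambda\omega_i$ and $\theta=B/(12\Lambda\sqrt\Theta)$. Since $\Lambda\ge1$, (10) is again at most $B$. Property 3 and the Cauchy–Schwarz inequality give

$$\mathbb E(|e_i|-\rho_i)_+\le\tfrac23\omega_i\exp(-9\Lambda^2/2),\qquad \sum_i\omega_i\le\sqrt{m\Theta/\kappa}\le\nu\Theta\exp(\Lambda^2/2).$$

The subtracted term in (9) is thus at most $\frac43\exp(-4)\nu\Theta<\nu\Theta/18$. The expected regret is at least $\theta\nu\Theta/9$, as required.

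It remains to bound $\Lambda$. Put $\bar{\mathbf A}_i=\mathbf I+\kappa\sum_{j\le i}\phi_j\phi_j^\top$. Since $\mathbf A_i\preceq\bar{\mathbf A}_{i-1}$, every feasible $\delta_i$ is at least $\phi_i^\top\bar{\mathbf A}_{i-1}^{-1}\phi_i$. Hence

$$\kappa\Theta\ge\sum_i\log(1+\kappa\phi_i^\top\bar{\mathbf A}_{i-1}^{-1}\phi_i)=\log\det\bar{\mathbf A}_m\ge\log\Big(1+\kappa\sum_i\|\phi_i\|^2\Big)>\frac12.\qquad\square$$

By convexity, the same bounds hold for the expected regret of a randomized learner: apply the theorem to its mean forecasts.

## 5 RIGEL with Unknown Noise Level (RIGEL-A)

This section removes $\kappa$ from the inputs. We first separate the part of the forecast that depends on the targets from the part that depends on the subgradients.

**Lemma 4.** *Fix $\kappa$. One can compute online numbers $f_c$, and linear forms $q_c(\mathbf g)$ involving only $(g_i)_{i\in O_c}$, with the following properties. The expression*

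$$|\mathbf g|_c^2=\sum_{i\le c}\delta_i^cg_i^2-2\sum_{i\le c}g_iq_i(\mathbf g)$$

*is the square of a seminorm. For all real vectors $\mathbf g$ and all $\mathbf u$,*

$$\Big|\sum_{i\le c}g_i(f_i-\mathbf u^\top\phi_i)\Big|\le\sqrt{E_c(\mathbf u)}\;|\mathbf g|_c. \tag{11}$$

*If $\mathbf g$ is supported on $P_c$ and all $|g_i|\le1$, then $|\mathbf g|_c^2\le s_c$.*

*Proof.* Use the admissible parameters $\eta_c=\eta$ and $\Delta_i^c=\eta\delta_i^c$, and take the minimum-norm solution of (6). The matrix in (6) then depends only on the design and $\kappa$. By induction, the forecasts have the form $f_c+\eta q_c(\mathbf g)$, where $f_c$ is linear in the verified targets and neither $f_c$ nor $q_c$ depends on $\eta$. For every $\eta>0$, Lemma 1 becomes

$$\sum_{i\le c}g_i(f_i-\mathbf u^\top\phi_i)\le\frac{E_c(\mathbf u)}{2\eta}+\frac\eta2|\mathbf g|_c^2.$$

Letting $\eta\to\infty$ shows that the quadratic form is nonnegative. Optimizing over $\eta$, for both $\mathbf g$ and $-\mathbf g$, gives (11). If $\mathbf g$ is supported on $P_c$, then $q_i(\mathbf g)=0$ for all $i\le c$, which proves the last claim. □

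RIGEL-A takes $B$ and $m$ as inputs. It maintains the objects of Lemma 4 at each *level* $\kappa$ in

$$\mathcal G=\{0\}\cup\{2^j:\ j\in\mathbb Z,\ 1/m\le2^j\le m\}.$$

Let $g_i$ be a subgradient at the forecast actually issued, and let $\mathbf g_F$ be $\mathbf g$ with the coordinates outside $F$ set to zero. The forecasts are partitioned in three nested ways.

- **Segments.** Let $\kappa(c)$ be the largest level with $\min_{\mathbf u}E_c^\kappa(\mathbf u)\le B^2$. It exists and is nonincreasing in $c$. A segment is a maximal run on which it is constant.
- **Phases.** At each level, let $\Gamma$ be the least power of two that is at least $\max(1,s_c)$. A phase of that level is a maximal run within a segment on which $\Gamma$ is constant.
- **Epochs.** Each phase is divided into epochs $F_0,F_1,\dots$. Suppose that $c-1$ and $c$ lie in the same phase and that $F$ is the current epoch. Then $c$ starts a new epoch if $|\mathbf g_{F\cap O_c}|_{c-1}\ge3\sqrt\Gamma$, and joins $F$ otherwise.

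If $c$ lies in epoch $F_j$ of its phase at level $\kappa$, put $\gamma_c^\kappa=2^j(B/\Gamma)\,q_c^\kappa(\mathbf g_{F_j})$. This uses only verified subgradients. The forecast is

$$\hat y_c=f_c^{\kappa(c)}+\sum_{\kappa\in\mathcal G}\gamma_c^\kappa.$$

**Theorem 3.** *Let $m\ge2$ and $\|\phi_i\|\le1$ for all $i$. Simultaneously for all $\kappa\in[0,m]$ and all $\mathbf u$ with $E^\kappa(\mathbf u)\le B^2$, RIGEL-A satisfies*

$$\mathrm{Reg}(\mathbf u)=O\big(B\sqrt{1+\Theta_\kappa}\,\log^2m\big),$$

*with a universal implied constant.*

*Proof.* Rounding $\kappa$ down to $\mathcal G$ does not increase $E^\kappa$. It multiplies $\Theta_\kappa$ by at most 3, because either $\kappa$ shrinks by a factor of at most 2, or $\kappa<2/m$ and $\mathbf A_c\preceq3\mathbf I$. We may therefore assume $\kappa\in\mathcal G$.

The point $\delta_i=m$ is feasible in (2), so at every level $\Gamma\le1+4\Theta\le1+4m^2$. There are $O(\log m)$ segments. Since $\Gamma$ never decreases, each level has $O(\log m)$ phases in total.

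*One phase.* Consider a phase with epochs $F_0,\dots,F_J$. For an epoch $F$ with last element $c$, put $n(F)=|\mathbf g_F|_c$. We have $|\mathbf g_{F\cap O_c}|_c\le3\sqrt\Gamma$. Indeed, either $F=\{c\}$, or $c$ joined $F$ and step $c$ left the verified coordinates of $\delta$ unchanged. The pending part of $\mathbf g_F$ has seminorm at most $\sqrt\Gamma$ by Lemma 4. Hence $n(F)\le4\sqrt\Gamma$.

If $F$ is not the last epoch, then $|\mathbf g_{F\cap O_{c+1}}|_c\ge3\sqrt\Gamma$ and $F\setminus O_{c+1}\subseteq P_c$. In that case $n(F)\ge2\sqrt\Gamma$.

The definition of the seminorm gives

$$\sum_{i\in F_j}g_i\gamma_i\le2^{j-1}B\big(1-n(F_j)^2/\Gamma\big).$$

Summing over the phase, we get $\sum_ig_i\gamma_i\le B(\frac32-2^J)\le B$. We also get

$$\sum_ig_i\gamma_i+3B\sum_jn(F_j)\le B\big(\tfrac32-2^J+12(J+1)\sqrt\Gamma\big)=O\big(B\sqrt\Gamma\log(2\Gamma)\big), \tag{12}$$

where the last step maximizes over $J$.

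*One segment.* Let $\kappa'$ be the value of $\kappa(c)$ on a segment that ends at $c'$. Since $E_{c'}^\kappa(\mathbf u)\le B^2$, we have $\kappa'\ge\kappa$. Choose $\mathbf u'$ with $E_{c'}^{\kappa'}(\mathbf u')\le B^2$. Then also $E_{c'}^\kappa(\mathbf u')\le B^2$. Write

$$f_i^{\kappa'}-\mathbf u^\top\phi_i=(f_i^{\kappa'}-\mathbf u'^\top\phi_i)-(f_i^\kappa-\mathbf u'^\top\phi_i)+(f_i^\kappa-\mathbf u^\top\phi_i).$$

Apply (11) to the first term on each epoch of level $\kappa'$, and to the other two terms on each epoch of level $\kappa$. The sum of $g_i(f_i^{\kappa'}-\mathbf u^\top\phi_i)$ over the segment is then at most $3B\sum_Fn(F)$, where $F$ ranges over the epochs of these two levels in the segment.

Now add the corrections of these two levels and use (12). Within one segment and level, the values of $\Gamma$ are distinct powers of two. They are at most $1+4\Theta_\kappa$, because $\Theta_{\kappa'}\le\Theta_\kappa$. The segment therefore contributes $O(B\sqrt{1+\Theta_\kappa}\log m)$.

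Sum this over the $O(\log m)$ segments. Each of the $O(\log^2m)$ remaining phases contributes at most $B$. This bounds $\sum_ig_i(\hat y_i-\mathbf u^\top\phi_i)$, and hence the regret. □

## 6 Theoretical Evaluation

### 6.1 Comparison with ORION

**Corollary 1.** *In Example 1, suppose that $\|\mathbf x_t^{(n)}\|\le X$ and $\mathbf z^\top\Omega\mathbf z\le U^2$. Put $p=T(T+1)/2$ and $k=T/\lambda+1/(\mu+\beta)$.*

*(a) With $\kappa=0$ and $B=U$, RIGEL satisfies $\mathrm{Reg}/N\le2UX\sqrt{kp/N}$.*

*(b) Suppose also that $\mathbf z$ has root mean square error at most $\varsigma$. With $\kappa=1/(X^2Tk)$ and $B^2=U^2+\kappa NT\varsigma^2$,*

$$\frac{\mathrm{Reg}}N\le\frac{2T}N\sqrt{2pd\,(kX^2U^2+N\varsigma^2)\log\Big(1+\frac N{Td}\Big)}.$$

*Proof.* The matrix $\mathbf L+(\mu+\beta)\mathbf I$ is a nonsingular M-matrix, so $\mathbf K$ has nonnegative entries. The row sums of $\mathbf K$ equal $k$. At most $t$ forecasts with lead time $t$ are pending at any step.

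(a) Let $t_i$ be the lead time of forecast $i$. For any vector $\mathbf a$ indexed by $P_c$, we have $2|a_ia_j|\le a_i^2\sqrt{t_i/t_j}+a_j^2\sqrt{t_j/t_i}$. Hence

$$\mathbf a^\top\mathbf S_c\mathbf a\le\sum_ia_i^2\,X^2\sum_{t'}K_{t_it'}\sqrt{t_it'}.$$

This gives a feasible point of (2), and so $\Theta_0\le NX^2\sum_{t,t'}K_{tt'}\sqrt{tt'}\le NX^2kp$. Apply Theorem 1.

(b) The Gram matrix of the pending features has absolute row sums at most $X^2Tk=1/\kappa$. Hence $\bar{\mathbf A}_c\preceq\mathbf A_c+\mathbf I\preceq2\mathbf A_c$. A positive semidefinite matrix of order at most $p$ is dominated by $p$ times its diagonal, so $\delta_i=p\,\phi_i^\top\mathbf A_i^{-1}\phi_i$ is feasible.

The standard inequality $\kappa\phi_i^\top\bar{\mathbf A}_i^{-1}\phi_i\le\log(\det\bar{\mathbf A}_i/\det\bar{\mathbf A}_{i-1})$ [5] now gives $\Theta_\kappa\le(2p/\kappa)\log\det\bar{\mathbf A}_m$. The features span at most $Td$ dimensions, and $\kappa\sum_i\|\phi_i\|^2\le N$. Thus $\log\det\bar{\mathbf A}_m\le Td\log(1+N/(Td))$. Apply Theorem 1. □

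A sharper analysis of ORION-ϵ could not give such rates. Take $T=d=1$, $x=1$, $\epsilon<1$, and targets alternating between $1$ and $-1$. A rule that fits the latest target within $\epsilon$, as ORION's constraint requires, loses at least $2-2\epsilon$ on the next target. The zero comparator loses only $1-\epsilon$.

The theorem in [1] scores a round by the Euclidean norm of its vector of task losses, whereas we use their sum. That norm is convex in the round's forecasts, and its subgradients have coordinates in $[-1,1]$. If a round counts as verified only when all its targets have arrived, the proof of Theorem 1 applies unchanged. At most $T^2$ forecasts are then pending, so for fixed $T$ the average regret is $O(N^{-1/2})$ under this score too.

### 6.2 Comparison with Bounds for Delayed Feedback

*Noise level.* Fix $T$ and $d$, and let the predictors have unit norm. Since $\Theta_0\ge\sum_i\|\phi_i\|^2$, Theorem 2 shows that any guarantee depending only on the design and $U$ has order at least $\sqrt N$. Corollary 1(b) gives regret $O(\sqrt{(1+N\varsigma^2)\log N})$, although the losses need have no curvature.

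*Design.* The improvement can be polynomial even when $\kappa=0$. Take $h$ batches, each consisting of $h$ slow forecasts followed by $h^2$ fast ones, all with the same unit feature. Fast forecasts are verified immediately, and slow ones at the end of their batch. Finish with $h^2$ simultaneously pending forecasts whose features are orthonormal. Then $m=h^3+2h^2$.

Recall that $\mathrm{diag}(\delta)\succeq\mathbf 1\mathbf 1^\top$ whenever $\delta>0$ and $\sum_i1/\delta_i\le1$. The weights $2h$, $2$ and $1$ for the three kinds of forecast are therefore feasible. Thus $\Theta_0\le4m$, and RIGEL has regret $O(\sqrt m)$ against the unit ball. In contrast, each of the following has order at least $h^2\asymp m^{2/3}$:

- The total-delay and skipping bounds [9], [10], because $h^2$ forecasts have delay at least $h^2$.
- The square root of $\sum|\phi_i^\top\phi_j|$ over simultaneously pending pairs, which is what a bound of the type in [12] gives when the subgradients are aligned.
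- Every valid bound for unit features that depends only on the schedule, including one that is optimal in the sense of [15]. Such a bound must also cover a final block with identical features, for which $\Theta_0\ge h^4$.

## 7 Conclusion

For online multi-task regression with partially observed data and convex Lipschitz losses, the minimax regret against $\{\mathbf u:E^\kappa(\mathbf u)\le B^2\}$ lies between $B\sqrt{\Theta_\kappa}/18$ and $2B\sqrt{\Theta_\kappa}$ on every design. RIGEL attains the upper bound without knowing the design, and RIGEL-A also adapts to the noise level.

Three questions remain open. For the specific losses (1), our bounds differ by up to a factor of order $\sqrt{\log m}$ at intermediate noise levels. We do not know whether the logarithmic factors in Theorem 3 are necessary. Finally, the lower bounds let every forecast have its own target. The upper bounds also hold when one observation verifies several forecasts, but that extra structure may permit smaller regret.
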